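\documentclass{siamltex}
\usepackage{amsmath,amsfonts}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dg}{\operatorname{diag}}

\begin{document}

\title{Arbitrary sequences of spike clusterings for weakly coupled elliptic bursters with long silent phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Azad and Ashwin conjectured that populations of identical, linearly coupled Bautin bursters can change their clustering spontaneously, with robust but sensitive phase dynamics. We prove this for all-to-all networks of any size, with no noise and no burst-synchrony constraint, in the following regime. The coupling constant has positive real part and nonzero imaginary part, and the time scale ratio, the coupling strength and the recovery parameter are successively small.

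For their quintic normal form with strong non-isochronicity, every sequence of partitions of the cells into spike clusters, one partition per burst, occurs on a horseshoe. If we also choose higher order frequency terms, which leave the amplitude dynamics of one cell unchanged, any finite sequence of clusterings occurs within each burst of a stable periodic solution. For three or more cells such terms give a uniformly hyperbolic strange attractor, whose bursts switch between prescribed sequences with statistics close to those of any given irreducible Markov chain. All phase patterns are realized up to a prescribed error.
\end{abstract}

\section{Introduction}

An elliptic burster leaves rest through a subcritical Andronov-Hopf bifurcation, fires a train of spikes, and falls silent at a fold of limit cycles. A population of such cells may agree on when to burst and still disagree on when to spike. The grouping of the spikes within a burst is therefore one way in which the population could carry information.

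Izhikevich \cite{Izh} used the Bautin normal form to study both kinds of synchronization. Azad and Ashwin \cite{AA} then found, in simulations of two and three cells with a little noise, that the spikes can change between inphase and antiphase during a burst. They traced this to the dependence of spike frequency on amplitude, and analysed it for two cells whose slow variables are constrained to be equal. They left two problems. One is to remove the constraint. The other is their expectation that larger populations change their clustering spontaneously, in the robust but sensitive way known from heteroclinic switching \cite{AB}.

In this article we address both problems for the system
\begin{equation}\label{main}
\left.\begin{aligned}
\dot z_j&=\big(u_j+i\omega+2|z_j|^2-|z_j|^4+i\Omega(|z_j|^2)\big)z_j+\kappa\sum_{m\ne j}z_m\\
\dot u_j&=\eta(a-|z_j|^2)
\end{aligned}\right\}
\end{equation}
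with $z_j\in\C$, $u_j\in\R$ and $j=1,\dots,n$. Here $\omega\in\R$ is arbitrary and $\Omega$ is a real polynomial with $\Omega(0)=0$. The model of \cite{AA} is the quintic case
\begin{equation}\label{quintic}
\Omega(\rho)=\sigma\big(\tfrac12r_m^2\rho-\tfrac14\rho^2\big).
\end{equation}
We assume throughout that
\begin{equation}\label{kappa}
\kappa=ke^{i\alpha},\qquad k>0,\qquad 0<|\alpha|<\pi/2,
\end{equation}
and that the positive parameters $\eta,k,a$ are \emph{successively small}: $\eta<\eta_0$, then $k<k_0(\eta)$, then $a<a_0(\eta,k)$. Small $a$ means that silent phases are much longer than bursts.

In this regime we derive an explicit map from one burst to the next. The slow variables differ by only $O(k)$ during the silent phase, but these differences decide which cells fire slightly early. Non-isochronicity turns the time lags into spike phase differences, and the phase differences at the end of the burst reset the slow variables. The constrained model omits exactly this memory.

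Using the map, we show that the quintic model with large $\sigma$ realizes every sequence of clusterings on a horseshoe (Theorem~\ref{thA}). We then show that, by choice of $\Omega$ alone, any sequence of within-burst changes can be made attracting, and for $n\ge3$ the choice between such sequences can be made by a hyperbolic strange attractor (Theorem~\ref{thB}).

The closest realization result we know is that of Orosz, Moehlis and Ashwin \cite{OMA}, who stabilize any clustering of phase oscillators by designing the coupling function. Here the coupling is linear. For phase oscillators that corresponds to sinusoidal coupling, where for $n>3$ every attractor has at least $n-1$ oscillators in one cluster \cite{EM}. Chaotic changes of clustering have been seen numerically in networks with adaptive weights \cite{SYK}. Smale-Williams attractors are known for Kuznetsov's periodically forced oscillators \cite{Kuz,Wil} and, numerically, for a similarly designed pair of neurons \cite{Jal}. Return maps for a different pair of coupled bursters were derived in \cite{MMR}.

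Section~\ref{sec_model} describes a single burst and sets up the coupled system. Section~\ref{sec_results} states the results. The return map is derived in Section~\ref{sec_map}, and applied to the quintic model in Section~\ref{sec_quintic} and to higher order terms in Section~\ref{sec_higher}. Section~\ref{sec_concl} discusses what remains open.

\section{The model and its single bursts}\label{sec_model}

\subsection{One burst of an uncoupled cell}

Let $a=\kappa=\omega=0$. Write $\rho=|z|^2$, and $v$ for the slow variable of the cell. Then
\begin{equation}\label{single}
\dot\rho=2\rho p,\qquad \dot v=-\eta\rho,\qquad p=v+2\rho-\rho^2 ,
\end{equation}
whatever $\Omega$ is. The orbits solve the Riccati equation
\begin{equation}\label{ric}
\eta\,d\rho/dv=-2p,
\end{equation}
which is regular at $\rho=0$.

Follow the orbit that leaves $(\rho,v)=(0,\bar u)$, with $\bar u\in[\frac12,2]$. By Fenichel theory and the theorem on passage through a generic fold \cite{KS}, it converges as $\eta\to0$ to the curve that rises at $v=\bar u$ to the branch $\rho=1+\sqrt{1+v}$, follows this branch to $(1,-1)$, and drops at $v=-1$. So it returns to $\rho=0$ at a point $v=U(\bar u)=-1+o(1)$, uniformly in $\bar u$. By the intermediate value theorem we can fix $v_*=1+o(1)$ with $U(v_*)=-v_*$.

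From now on $(Z(t),v(t))$ is the solution with $\bar u=v_*$, and $\rho=|Z|^2$. We normalize it so that
\begin{equation}\label{tails}
Z(t)e^{-v_*t}\to1\quad(t\to-\infty),\qquad Z(t)e^{v_*t}\to Z_\infty\ne0\quad(t\to+\infty).
\end{equation}
We have $\rho\le3$, so $p$ and $\dot\rho$ are bounded independently of $\eta$. Since $\dot p<0$ wherever $p=0$, the function $\rho(t)$ rises to a single maximum and then decreases. The maximum is at $v=1+o(1)$. Along this orbit define
\[
M(v)=\exp\Big(\frac4\eta\int_{-v_*}^v(1-\rho)\,dv'\Big),\qquad \mu=M(v_*),
\]
\[
q(t)=\frac{\eta\rho M}{(1+\mu)v_*},\qquad W(t)=\int_{-\infty}^tq .
\]
For $(\rho,v)$ near the closure of the orbit, let $\mathcal I(\rho,v)$ be the point near $-v_*$ where the solution of (\ref{ric}) through $(\rho,v)$ vanishes. This is a smooth first integral of (\ref{single}), and $\mathcal I(0,\bar u)=U(\bar u)$ for $\bar u$ near $v_*$.

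The next lemma says that $q$ measures the sensitivity of the end point of the burst to inputs, and that $q$ is concentrated at the fold.

\begin{lemma}\label{lem_single}
{\rm(a)} Along the orbit, $2\rho\,\partial_\rho\mathcal I=-(1+\mu)q$. Also $U'(v_*)=-\mu$.

{\rm(b)} $\int q\,dt=1$, and $\mu\to0$ as $\eta\to0$.

{\rm(c)} Fix $c,T>0$, and let $c\le W(t)\le1-c$ and $|t'-t|\le T$. Then $\dot\rho(t')<0$ for small $\eta$, and, uniformly as $\eta\to0$,
\[
\rho(t')\to1,\qquad p(t')\to0,\qquad W(t')-W(t)\to0 .
\]
\end{lemma}

\begin{proof}
(a) A solution of the variational equation of (\ref{ric}) is a multiple of $1/M$. At $v=-v_*$ we have $M=1$ and $d\rho/dv=2v_*/\eta$. Hence $\partial_\rho\mathcal I=-\eta M/(2v_*)$. At $v=v_*$ we get $U'=\partial_v\mathcal I=-\partial_\rho\mathcal I\,d\rho/dv=-\mu$.

(b) Equation (\ref{ric}) gives $d(pM)/dv=M$. Thus $\int M\,dv=(1+\mu)v_*$, which says $\int q\,dt=1$. Moreover
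\begin{equation}\label{laplace}
\tfrac\eta4\log M(v)+\tfrac23\max(1+v,0)^{3/2}\to0
\end{equation}
uniformly, so $\mu\to0$.

(c) By (\ref{laplace}), the $q$-mass of $\{v\ge-1+\delta\}$ tends to zero for every $\delta\in(0,1)$. In particular the rising part of the orbit has mass $o(1)$. On $\{v\le-1+\delta\}$ we have $\rho\le1+\sqrt\delta+o(1)$, so $\int\max(\rho-1,0)\,q\,dt\to0$. Also
\[
\int(1-\rho)\,q\,dt=\frac{\eta(\mu-1)}{4(1+\mu)v_*}\to0 .
\]
Therefore $\int(|\rho-1|+|v+1|)\,q\,dt\to0$.

Now $\dot q=(2p+4\rho(\rho-1))q$ and $p=(v+1)-(\rho-1)^2$. Hence $\sup q\le\int|\dot q|\,dt\to0$, and $W(t')-W(t)\to0$. So there is mass at least $c/2$ on each side of $t'$. This places $t'$ on the falling part of the orbit, where $\rho$ and $v$ are monotone, and forces $\rho(t')\to1$ and $v(t')\to-1$.
\end{proof}

The frequency $\Omega$ enters through
\begin{equation}\label{ratio}
\frac{Z(t+\tau)}{Z(t)}=\exp\int_t^{t+\tau}\big(p+i\Omega(\rho)\big)\,dt',\qquad
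A(\tau)=\int_{\R}\frac{Z(t+\tau)}{Z(t)}\,q(t)\,dt .
\end{equation}
These formulas make sense for any continuous $\Omega$ on $[0,3]$. The restriction of $A$ to a bounded interval depends continuously in $C^1$ on $\Omega\in C^0[0,3]$.

\subsection{Coupled bursters}

Let $\one=(1,\dots,1)^T$. Subtract $\re\kappa$ from each $u_j$ and pass to a frame rotating with frequency $\omega-\operatorname{Im}\kappa$. With $\rho_j=|z_j|^2$, system (\ref{main}) becomes
\begin{equation}\label{sys}
\dot z=\big(\mathcal L(u)+\dg f(\rho_j)\big)z,\qquad \dot u_j=\eta(a-\rho_j),
\end{equation}
where $\mathcal L(u)=\dg u+\kappa\one\one^T$ and $f(\rho)=2\rho-\rho^2+i\Omega(\rho)$.

We work on the invariant set $z\neq0$ and factor out the symmetry $z\mapsto e^{i\theta}z$. Periodicity, stability and hyperbolicity always refer to this quotient. For a small $\delta_0>0$ let
\[
\Sigma=\{|z|=\delta_0,\ u_j>v_*/2\text{ for all }j\}.
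\]
Solutions cross $\Sigma$ transversally at the onset of a burst. The \emph{return map} $P$ is the first return map to $\Sigma$. It is a diffeomorphism onto its image. A \emph{cycle} is the piece of a solution between two crossings.

We write $V=\R^n/\R\one$, and identify $V$ with the vectors whose entries sum to zero.

\section{Changes of clustering for $n$ coupled bursters}\label{sec_results}

Our first result is for the equations of \cite{AA}. Put
\[
Q(\rho)=\frac{\rho(2r_m^2-\rho)}{2r_m^2-1},\qquad \mathcal C=\big\{c\in\{0,\dots,d-1\}^n:\ c_n=0\big\}.
\]

\begin{theorem}\label{thA}
Assume {\rm(\ref{quintic})} and {\rm(\ref{kappa})}. Fix $n,d\ge2$, $\alpha$, $r_m^2\in(1,1+\sqrt2)$ and $\varepsilon>0$. For every sufficiently large $\sigma$, and then successively small $\eta,k,a$, the return map has a compact hyperbolic set with $n-1$ unstable directions on which it is conjugate to the full shift $\mathcal C^{\Z}$. Throughout a cycle with symbol $c$, and for all $j$,
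\begin{equation}\label{pattern}
\big|z_j-e^{2\pi i\,c_jQ(|z_n|^2)}z_n\big|<\varepsilon,\qquad |u_j-u_n|<\varepsilon .
\end{equation}
\end{theorem}

So the cells burst together, and cells with equal labels $c_j$ spike together. The clusters drift apart, pause at the turning point $|z|=r_m$, and merge as the burst ends, because $Q(1)=1$. For the value $r_m=1.35$ used in \cite{AA} we have $Q(r_m^2)\approx1.256$, so $d=4$ gives up to four clusters about a quarter of a period apart. With $d=n$, every partition of the cells is available in every burst, whatever happened in the earlier ones.

The horseshoe is not attracting. To obtain attractors we allow $\Omega$ to have higher degree. After a rapid rise at onset, $|z_n|^2$ falls slowly from about $1+\sqrt2$ to $1$. Fix disjoint closed \emph{windows}
\[
I_1,\dots,I_L\subset(1,1+\sqrt2),
\]
which are intervals of positive length listed from right to left. Each is occupied for a time of order $1/\eta$, and they can be chosen to fill any fraction less than one of the active phase.

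A \emph{programme} is a list $(\phi^1,\dots,\phi^L)$ of phase vectors $\phi^l\in(\R/2\pi\Z)^n$. Each may be inphase, a splay state, or any partition into clusters with any phase offsets. Given $\varepsilon>0$, a cycle \emph{follows} the programme if, for all $j$ and $l$, we have $|u_j-u_n|<\varepsilon$ throughout and
\[
\big|z_j-e^{i(\phi^l_j-\phi^l_n)}z_n\big|<\varepsilon\quad\text{whenever }|z_n|^2\in I_l .
\]

\begin{theorem}\label{thB}
Assume {\rm(\ref{kappa})}. Fix $n\ge2$, $\alpha$, the windows, a nonempty finite set $\mathcal S$ of programmes, and $\varepsilon>0$. Fix also the data in one of {\rm(i)--(iii)}. For every sufficiently small $\eta$ there is a polynomial $\Omega$ for which the corresponding conclusion holds when $k,a$ are successively small.
\begin{itemize}
\item[{\rm(i)}] Given finitely many periodic sequences in $\mathcal S$, each is followed by the successive cycles of an exponentially stable periodic orbit.
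\item[{\rm(ii)}] Let $n\ge3$, and take an irreducible stationary Markov chain on $\mathcal S$ and an integer $N_0$. Then $P^3$ has a uniformly hyperbolic attractor conjugate to a Smale-Williams solenoid. Every sequence in $\mathcal S^{\Z}$ is followed by the successive cycles of a solution through the attractor. For Lebesgue almost every initial condition in the basin, every finite word in $\mathcal S$ is followed with positive lower frequency. For words of length at most $N_0$, this lower frequency is at least the Markov probability of the word minus $\varepsilon$.
\item[{\rm(iii)}] Given a smooth embedding $\Psi$ of the closed unit ball of $\R^{n-1}$ into $\R^{n-1}$, there are local coordinates $(y,\zeta)$ on $\Sigma$ in which an iterate of $P$ is $\varepsilon$-close in $C^1$ to $(y,\zeta)\mapsto(\Psi(y),0)$ on $|y|,|\zeta|\le1$.
\end{itemize}
\end{theorem}

Both theorems follow from strict estimates on a compact family of orbit segments. Once the parameters are fixed, the conclusions therefore persist under smooth, sufficiently $C^1$-small perturbations of (\ref{main}) that keep the rotation symmetry. In particular the cells and the coupling weights need not be exactly equal.

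\section{A return map for the unconstrained model}\label{sec_map}

\subsection{The burst map}

The matrix $e^{i\alpha}\one\one^T$ has the simple eigenvalue $ne^{i\alpha}$, with positive real part, and its other eigenvalues are zero. So for $x$ in a small open ball $X\subset V$ about $0$, the matrix $\dg x+e^{i\alpha}\one\one^T$ has a simple eigenvalue of largest real part. Let $\xi(x)$ be its eigenvector near $\one$, normalized by $\sum_j\log\xi_j=0$. Define \emph{lags} $\tau(x)\in V$ and \emph{phases} $\psi(x)\in V$ by
\begin{equation}\label{lags}
v_*\tau_j+i\psi_j=\log\xi_j(x)=\frac{e^{-i\alpha}}{n}x_j+O(|x|^2).
\end{equation}
The expansion holds because $1/\xi_j$ is proportional to the eigenvalue minus $x_j$.

Let the columns of $E(x)$ be a smooth basis of the complementary invariant subspace. For $u=\bar u\one+kx$ we can write
\[
\mathcal L(u)\xi=\Lambda(u)\xi,\qquad \mathcal L(u)E=E\,\big(\Lambda(u)+kB(x)\big),\qquad \lambda=\re\Lambda .
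\]
Here $B(0)=-ne^{i\alpha}\,\mathrm{Id}$, and $\lambda(u)-\bar u$ is $k$ times a smooth function of $x$. We take $X$ so small that, for all $x,x'$ in its closure:
\begin{itemize}
\item[(X1)] $B(x)+B(x)^*$ is negative definite;
\item[(X2)] the vector $(1/\overline{\xi_j(x)})_j$ is not in the range of $E(x')$.
\end{itemize}
The ball $X$ depends only on $n$ and $\alpha$. The \emph{burst map} $\F:X\to V$ is
\begin{equation}\label{burstmap}
\F(x)_j=-\mu x_j-(1+\mu)\sum_{m\ne j}\re\Big(e^{i(\alpha+\psi_m-\psi_j)}A(\tau_m-\tau_j)\Big).
\end{equation}

\begin{theorem}\label{thR}
Fix $n$, $\alpha$ as in {\rm(\ref{kappa})}, a small $\eta$, and any real polynomial $\Omega$ with $\Omega(0)=0$. Let $K\subset X$ be compact with $\F(K)\subset X$, and let $\varepsilon>0$. For small $\delta_0$, and then successively small $k,a$, there are local coordinates $(x,\zeta)\in V\times\R^{2n-1}$ on $\Sigma$ with the following properties on $K\times\{|\zeta|\le1\}$.

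{\rm(a)} $P$ is defined and is $\varepsilon$-close in $C^1$ to $(x,\zeta)\mapsto(\F(x),C\zeta)$, where $C=\dg(\mu,0,\dots,0)$.

{\rm(b)} After a time shift and a rotation, the cycle that starts at $(x,\zeta)$ satisfies
\[
|z_j(t)-e^{i\psi_j}Z(t+\tau_j)|+|u_j(t)-\eta at-v(t+\tau_j)|<\varepsilon .
\]
\end{theorem}

The proof occupies the next three subsections.

\subsection{The active phase}\label{sec_active}

Set $a=0$. Let $u^+=\bar u\one+kx$ with $\bar u$ near $v_*$, and put $\Lambda=\Lambda(u^+)$. In the variables $\hat z=e^{-\Lambda t}z$ and $\hat R=e^{2\lambda t}$, system (\ref{sys}) is
\[
\dot{\hat z}=\big(\mathcal L(u)-\Lambda+\dg f(\hat R|\hat z_j|^2)\big)\hat z,\qquad
\dot u_j=-\eta\hat R|\hat z_j|^2,\qquad \dot{\hat R}=2\lambda\hat R .
\]
The equilibrium $(\xi(x),u^+,0)$ has one eigenvalue $2\lambda$ near $2v_*$, and all the others are $O(k)$. Its strong unstable manifold is a graph over $\hat R$ that depends smoothly on $(k,x,\bar u)$, including at $k=0$. It defines a solution $\Gamma(t;k,x,\bar u)$ of (\ref{sys}).

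When $k=0$ and $\bar u=v_*$, the cells are uncoupled and $z_j\sim\xi_je^{v_*t}$ as $t\to-\infty$. By (\ref{tails}) and (\ref{lags}), $\Gamma$ is then
\begin{equation}\label{uncoupled}
z_j=e^{i\psi_j}Z(t+\tau_j),\qquad u_j=v(t+\tau_j).
\end{equation}

For nearby parameters, $\Gamma$ and the solutions near it enter a small neighbourhood of $(0,-v_*\one)$. There $\{z=0\}$ is a normally attracting manifold of equilibria. The function $z(t)$ and its first two derivatives with respect to initial data and $k$ are $O(e^{-v_*t/2})$. Hence $u^-=\lim_{t\to\infty}u(t)$ is a $C^2$ function of these data, and $u(t)-u^-=O(e^{-v_*t})$. As $\|\mathcal L(u^-)\|\le\frac54v_*$, the time derivative of $e^{-\mathcal L(u^-)t}z(t)$ is $O(e^{-v_*t/4})$. Therefore
\begin{equation}\label{zminus}
z(t)=e^{\mathcal L(u^-)t}\big(z^-+o(1)\big),
\end{equation}
where $z^-$ is continuous in the data and $k$. For (\ref{uncoupled}) we have $z^-_j=Z_\infty/\overline{\xi_j(x)}$.

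Differentiating $\mathcal I(\rho_j,u_j)$ along $\Gamma$ gives the exact formula
\[
u_j^-=U(\bar u+kx_j)+2k\int_{\R}\partial_\rho\mathcal I(\rho_j,u_j)\,\re\Big(e^{i\alpha}\,\bar z_j\sum_mz_m\Big)dt .
\]
The integrand and its derivatives in $(k,x,\bar u)$ decay exponentially at both ends. So
\begin{equation}\label{uminus}
u^-=U(\bar u)\one+k\,\F_k(x,\bar u),
\end{equation}
where $\F_k$ is $C^1$ in $(k,x,\bar u)$. Insert (\ref{uncoupled}), write $\bar z_jz_m=\rho_jz_m/z_j$, and use Lemma~\ref{lem_single}(a). The term $m=j$ is the same for all $j$, and we obtain
\begin{equation}\label{F0}
\F_0(x,v_*)=\F(x)\quad\text{in }V.
\end{equation}

\subsection{The silent phase}

This is an entry-exit problem; see \cite{DS,HR} for related smoothness results. We prove the version that we need.

Fix a small $k>0$. Constants in this subsection may depend on $k$. Let $K'\subset X$ be a closed ball containing $K\cup\F(K)$ in its interior. Where $u=\bar u\one+kx$ with $x\in X$, write
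\[
z=c\,\big(\xi(x)+E(x)w\big),\qquad R=|c|^2,\qquad w\in\C^{n-1}.
\]
For $c\ne0$, $(R,w,u)$ are coordinates on the quotient. The term $\eta a\one$ does not move $x$, so
\begin{equation}\label{chart}
\dot R=2\lambda(u)R+R^2e_1,\qquad \dot w=kB(x)w+Re_2,\qquad \dot u=\eta a\one+Re_3 ,
\end{equation}
where the $e_i$ are smooth functions of $(R,w,u)$ that do not depend on $a$.

Consider first $a=0$. On the initial part of $\Gamma$, the pair $(w,u)$ is a smooth function of $(R,u^+)$ and equals $(0,u^+)+O(R)$. Let $\Xi(u^+)$ be the point where $\Gamma$ crosses $\Sigma$. It follows that $\Xi$ embeds the convex set $\{x\in K',\ |\bar u-v_*|\le2\sqrt k\}$ in $\Sigma$.

Now let $x\in K$ and $|\bar u-v_*|\le\sqrt k$. By (\ref{uminus}) and (\ref{F0}), the $x$-coordinate of $u^-$ is in the interior of $K'$. By (X2) and continuity, $z^-$ has a nonzero component along the leading eigenvector of $\mathcal L(u^-)$. So (\ref{zminus}) shows that $\Gamma$ also ends in the chart (\ref{chart}), with $R\to0$ and $w\to0$. Thus there are a small $\delta'>0$ and a neighbourhood $\mathcal N\subset\Sigma$ of these points $\Xi(u^+)$ such that solutions from $\mathcal N$ reach $R=\delta'$ after the burst, transversally and with $|w|<1$. We regard $u^-$ as a function on $\mathcal N$, and set
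\[
\mathcal R(u)=u-2\lambda(u)\one .
\]

\begin{lemma}\label{lem_silent}
As $a\to0$, the return map converges in $C^1(\mathcal N)$ to $P_0=\Xi\circ\mathcal R\circ u^-$.
\end{lemma}

\begin{proof}
We use the following standard fact. Suppose the forward flow $\Phi_{s,s'}$ of a system has bounded derivatives of orders $1$ to $r+1$ in the initial data. Add a term $G(s,Y)$ whose $C^r$ norm in $Y$ has small integral $\beta$ over $s$. Then the flow changes by $O(\beta)$ in $C^r$. To see this, differentiate Alekseev's formula
\[
Y(s)=\Phi_{s,0}(Y(0))+\int_0^sD\Phi_{s,s'}(Y(s'))\,G(s',Y(s'))\,ds'
\]
and apply Gronwall's inequality. Fix $\delta\le\delta'$ and split the passage through $R\le\delta$ at the level $R=a^4$.

\emph{Between $R=\delta$ and $R=a^4$.} On the way in and on the way out, $\lambda$ is bounded away from zero. With $\log R$ as the independent variable,
\[
\frac{dw}{d\log R}=\frac{kB(x)w}{2\lambda(u)}+O(R),\qquad \frac{du}{d\log R}=O(a+R),
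\]
with errors measured in $C^2$ on $|w|\le2$. Their integral is $O(\delta+a|\log a|)$. Without them $u$ is constant and, by (X1), $w$ contracts exponentially as time increases. So each of the two passages is
\begin{equation}\label{outer}
(w,u)\mapsto(0,u)+O(\delta)+o(1)\quad\text{in }C^2,\qquad a\to0 .
\end{equation}
For $a=0$ the same argument gives two more facts. The passages between $R=\delta$ and $R=\delta'$ are bounded in $C^2$ independently of $\delta$. Also $u^-=u+O(\delta)$ in $C^2$ on the incoming section $R=\delta$.

\emph{Below $R=a^4$.} Use $\ell=a\log R$ in place of $R$. Multiply the terms containing $e_i$ by a smooth cutoff function of $R/a^4$ that equals one on $[0,2]$. These terms are then $O(a^3)$ in $C^1$. Without them, the flow in slow time $s=at$ is
\[
\ell=\ell^0+2\lambda(u^0)s+\eta s^2,\qquad w=e^{kB(x^0)s/a}w^0,\qquad u=u^0+\eta s\one .
\]
For bounded $s\ge0$ its derivatives in the initial data are bounded uniformly in $a$. So the full flow differs from it by $O(a^2)$ in $C^1$.

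Since $\lambda(u^0)<0$, the variable $\ell$ first decreases, and it returns to $\ell^0$ transversally near $\eta s=-2\lambda(u^0)$. The cutoff has no effect before then. Near that time $w=O(a^2)$, so $dw/ds=O(a)$, while $du/ds$ and $d\ell/ds$ converge to their unperturbed values. By the implicit function theorem this passage converges in $C^1$ to $(w,u)\mapsto(0,\mathcal R(u))$.

\emph{Composition.} For fixed $\delta$, the passages from $\mathcal N$ to $R=\delta$ and from $R=\delta$ to $\Sigma$ take bounded time, so they converge to those for $a=0$. By the above, the map from $\mathcal N$ to the outgoing section $R=\delta$ is $(0,\mathcal R\circ u^-)+O(\delta)+o(1)$ in $C^1$. The solution $\Gamma$ with $u^+=\mathcal R\circ u^-$ crosses that section at $(0,\mathcal R\circ u^-)+O(\delta)$, also in $C^1$. The last passage is bounded in $C^2$ independently of $\delta$. Hence $\limsup_{a\to0}\|P-P_0\|_{C^1}=O(\delta)$, and $\delta$ is arbitrary.
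\end{proof}

\subsection{Proof of Theorem~\ref{thR}}

On the image of $\Xi$ use the coordinates $x$ and $\zeta_1=(\bar u-v_*)/\sqrt k$. The map $\mathcal R$ does not change $x$. By (\ref{uminus}), $P_0$ acts on this image by
\[
x\mapsto\F_k(x,\bar u),\qquad \bar u\mapsto-U(\bar u)+O(k),
\]
where the error is $C^1$ in $(x,\bar u)$. By (\ref{F0}) and $-U'(v_*)=\mu$, this tends in $C^1$ to $(x,\zeta_1)\mapsto(\F(x),\mu\zeta_1)$ as $k\to0$.

Fix a small $k$, and let $\zeta_2,\dots,\zeta_{2n-1}$ be normal coordinates in a tubular neighbourhood of the image of $\Xi$. They vanish on the range of $P_0$. Scale them so that $|\zeta|\le1$ is a very thin tube. Then the dependence of $P_0$ on them is as small in $C^1$ as we wish, and Lemma~\ref{lem_silent} gives (a).

For (b), choose a time $T$ after which (\ref{uncoupled}) has $|z|<\delta_0$ for all $x\in K$. Up to time $T$ the claim follows from continuous dependence. After $T$, $|z|$ decays exponentially, then stays $O(a^2)$ for a time $O(1/a)$, then grows exponentially to $\delta_0$. Both rates are at least $v_*/2$. So on this part $|z|\le\delta_0$ and $\int|z|^2dt=O(\delta_0^2)+o(1)$. As $Z(t+\tau_j)$ and $v(t+\tau_j)+v_*$ are $O(\delta_0)$ there, (b) holds for small $\delta_0$. \endproof

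\subsection{Hyperbolic sets of the return map}

We recall how horseshoes and solenoids arise from expanding maps; compare \cite{TS}.

\begin{lemma}\label{lem_hyp}
Let $\tilde P$ be a $C^2$ diffeomorphism onto its image. Suppose that on $K\times\{|\zeta|\le1\}$ it is sufficiently $C^1$-close to $(g(x),C\zeta)$, where $\|C\|\le\frac12$. Let $\mathcal H$ be its maximal invariant set there.

{\rm(a)} Let $K$ be a finite disjoint union of closed balls $K_c\subset V$. Suppose $g$ maps each $K_c$ diffeomorphically, with $\|Dg^{-1}\|\le\frac12$, onto a set that contains an open ball containing $K$. Then $\mathcal H$ is hyperbolic with $\dim V$ unstable directions, and the itinerary conjugates $\tilde P|_{\mathcal H}$ to the full shift.

{\rm(b)} Let $K=\R/\Z$ and $g(x)=Dx$ with an integer $D\ge2$. Then $\mathcal H$ is a hyperbolic attractor. It is conjugate to the solenoid of two-sided $g$-orbits, and corresponding orbits have uniformly close $x$-coordinates. Almost every point of the basin is generic for a measure $\mathfrak m$ with support $\mathcal H$. As the $C^1$ distance tends to zero, the law under $\mathfrak m$ of the corresponding point of $\R/\Z$ tends weakly to Lebesgue measure.
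\end{lemma}

\begin{proof}
Write $\tilde P=(g+e,\,C\zeta+e')$. Given a two-sided $g$-orbit, with inverse branches $g_\nu^{-1}$ along it, the equations for a nearby $\tilde P$-orbit are
\[
x_\nu=g_\nu^{-1}\big(x_{\nu+1}-e(x_\nu,\zeta_\nu)\big),\qquad \zeta_{\nu+1}=C\zeta_\nu+e'(x_\nu,\zeta_\nu).
\]
The right sides define a contraction in the supremum norm, so there is a unique solution. Its dependence on distant terms of the $g$-orbit decays geometrically. Conversely, an orbit in $\mathcal H$ selects inverse branches, and hence a unique nearby $g$-orbit. This gives the conjugacies. The cone $|d\zeta|\le|dx|$ is invariant and expanded, and the complementary cone is so under the inverse. This gives hyperbolicity.

In (b) the domain is mapped into its interior, so $\mathcal H$ is a transitive hyperbolic attractor. By \cite[Chapter 4]{Bow}, such an attractor carries a measure $\mathfrak m$ of full support for which almost every point of the basin is generic, and whose entropy is the integral of the logarithm of the unstable Jacobian. Here that entropy is $\log D-o(1)$. The base $D$ digits generate, so each block of $r$ digits has entropy at least $r\log D-o(1)$. Its law therefore tends to the uniform one.
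\end{proof}

\section{Spontaneous regrouping in the quintic normal form}\label{sec_quintic}

We prove Theorem~\ref{thA}. The expansion comes from strong shear, as it does for the kicked limit cycles of \cite{WY}.

Let $\tau^0_j=\log|\xi_j|$. Fix $\sigma$ and let $\eta\to0$. Then $\tau\to\tau^0$ and $\mu\to0$. By (\ref{ratio}), Lemma~\ref{lem_single}(c) and bounded convergence, $A(\tau)\to e^{i\Omega(1)\tau}$ in $C^1$ on bounded intervals. So $\F\to h\circ\Theta$ in $C^1(X)$, where
\[
\Theta=\psi+\Omega(1)\tau^0,\qquad h(\theta)_j=-\sum_{m\ne j}\cos(\alpha+\theta_m-\theta_j).
\]

The map $h:V\to V$ is $2\pi\Z^n$-periodic, with $h(0)=0$ and $Dh(0)=-n\sin\alpha\,\mathrm{Id}$. Also $\Omega(1)=\sigma(2r_m^2-1)/4$, and $D\tau^0(0)=n^{-1}\cos\alpha\,\mathrm{Id}$ by (\ref{lags}). Both derivatives are invertible by (\ref{kappa}).

Since $\Theta/\Omega(1)\to\tau^0$ in $C^1$ as $\sigma\to\infty$, there is a fixed ball $X_0\subset X$ about $0$ on which $\Theta$ is a diffeomorphism for all large $\sigma$, with $\|D\Theta^{-1}\|=O(1/\sigma)$. It maps any fixed neighbourhood of $0$ over a ball about $0$ with radius proportional to $\sigma$.

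Choose a small $r$ such that $h$ maps the closed ball of radius $r$ about $0$ diffeomorphically into $X_0$. For $c\in\mathcal C$ let $K_c\subset V$ be the closed ball of radius $r$ about $2\pi c$. These balls are disjoint. In the coordinate $\theta=\Theta(x)$ the limiting burst map is $g=\Theta\circ h$. For large $\sigma$ it satisfies the hypotheses of Lemma~\ref{lem_hyp}(a). Taking $\eta$ small and then applying Theorem~\ref{thR} gives the horseshoe.

It remains to check (\ref{pattern}). If $\Theta(x)\in K_c$, then $x$, $\tau$ and $\psi$ are $O(1/\sigma)$, and
\[
\Omega(1)(\tau_j-\tau_n)=2\pi c_j+O(r+1/\sigma)+o(1)\qquad(\eta\to0).
\]
We have $\Omega=\Omega(1)Q$, and $p$ and $\dot\rho$ are bounded. So (\ref{ratio}) gives, uniformly in $t$,
\[
\frac{e^{i\psi_j}Z(t+\tau_j)}{e^{i\psi_n}Z(t+\tau_n)}=\exp\big(2\pi i\,c_jQ(\rho(t+\tau_n))\big)+O(r+1/\sigma)+o(1).
\]
Also $v(t+\tau_j)-v(t+\tau_n)=O(\eta/\sigma)$. Now (\ref{pattern}) follows from Theorem~\ref{thR}(b). \endproof

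\section{Attracting clusterings from higher order terms}\label{sec_higher}

\subsection{Prescribing the burst map}

For small $\eta$, the function $A$ is close to the Fourier transform of the distribution of spike frequencies at the end of the burst. We use the values of $\Omega$ near $\rho=1$ to prescribe this transform. Independently, we use its values on the windows to turn lags into phase patterns.

\begin{proposition}\label{prop_synth}
Let $F:\R\to\R$ be smooth, let $b_1,\dots,b_L\in\R$ and $\varepsilon>0$, and let $K\subset V$ be a compact set on which $y_j\ne y_m$ for all $j\ne m$. For every small $\eta$ there is a polynomial $\Omega$ such that the following holds for successively small $k,a$. In suitable coordinates, $P$ is $\varepsilon$-close in $C^1$ on $K\times\{|\zeta|\le1\}$ to
\[
(y,\zeta)\mapsto(G_F(y),0),\qquad G_F(y)_j=\sum_{m\ne j}F(y_m-y_j),
\]
and the cycle that starts at $(y,\zeta)$ follows the programme $(b_1y,\dots,b_Ly)$.
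\end{proposition}

\begin{proof}
\emph{A distribution of frequencies.} Let $\mathcal D\subset\R\setminus\{0\}$ be a compact neighbourhood of the set of differences $y_m-y_j$ with $y\in K$, $m\ne j$. We may assume that $F$ has compact support in $\R\setminus\{0\}$. In terms of its even and odd parts put
\[
H=-\frac{n}{\cos\alpha}\Big(\frac{F_{\rm even}}{\cos\alpha}-i\,\frac{F_{\rm odd}}{\sin\alpha}\Big),
\quad\text{so that}\quad \re(e^{i\alpha}H)=-\frac{n}{\cos\alpha}F .
\]
As $H(-s)=\overline{H(s)}$ and $H(0)=0$, we have $H(s)=\int e^{ibs}\hat H(b)\,db$ for a real Schwartz function $\hat H$ with integral zero.

Let $h_0(b)$ be the probability density proportional to
\[
\Big(\frac{\sin cb}{cb}\Big)^4+\Big(\frac{\sin(cb-1)}{cb-1}\Big)^4 .
\]
It lies between two positive multiples of $(1+b^2)^{-2}$. Its Fourier transform is supported in $[-4c,4c]$, which misses $\mathcal D$ if $c>0$ is small. So for every small $\delta>0$ the function $h_0+\delta\hat H$ is a probability density with finite first moment, and its characteristic function equals $\delta H$ on $\mathcal D$.

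Approximate its quantile function in $L^1(0,1)$ by a continuous function $\beta$ with compact support in $(0,1)$. Convergence in $L^1$ gives $C^1$ convergence of characteristic functions on compact sets. We can therefore arrange that
\begin{equation}\label{char}
\Big\|\int_0^1e^{i\beta(r)s}\,dr-\delta H(s)\Big\|_{C^1(\mathcal D)}\le\delta^2 .
\end{equation}

\emph{The choice of $\Omega$.} Define $\Omega_1$ by $\Omega_1(\rho(t))=\beta(W(t))$ on the falling part of the orbit, and extend it by zero to $[0,3]$. By Lemma~\ref{lem_single}(c), for small $\eta$ it is continuous and supported within $o(1)$ of $\rho=1$. Let $\Omega_2$ be a fixed continuous function that vanishes near $[0,1]$ and equals $b_l$ near $I_l$. Put
\[
\Omega=(\Omega_1+\Omega_2)/\delta .
\]
For $t,t'$ as in Lemma~\ref{lem_single}(c) we have $p(t')=o(1)$ and $\Omega(\rho(t'))=\beta(W(t))/\delta+o(1)$. Also $\Omega$ is bounded independently of $\eta$. Substituting $r=W(t)$ in (\ref{ratio}) gives
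\begin{equation}\label{Alimit}
A(\delta s)\to\int_0^1e^{i\beta(r)s}\,dr\quad\text{in }C^1(\mathcal D),\qquad\eta\to0 .
\end{equation}
Now replace $\Omega$ by a polynomial that vanishes at $0$ and is within $\eta$ of it on $[0,3]$. This does not affect (\ref{Alimit}).

\emph{The resulting map.} Put $x=\delta ny/\cos\alpha$. By (\ref{lags}), $\tau^0=\delta y+O(\delta^2)$ and $\psi=O(\delta)$ in $C^1(K)$. By (\ref{burstmap}), (\ref{char}) and (\ref{Alimit}), the burst map in the coordinate $y$ is $G_F+O(\delta)+o(1)$ in $C^1(K)$, where $o(1)$ refers to $\eta\to0$.

Suppose that $\rho(t+\tau_n)$ is close to $I_l$. The lags are $O(\delta)$, so $\Omega(\rho)=b_l/\delta+o(1)$ at all times between $t+\tau_n$ and $t+\tau_j$. By (\ref{ratio}),
\[
\frac{e^{i\psi_j}Z(t+\tau_j)}{e^{i\psi_n}Z(t+\tau_n)}=e^{ib_l(y_j-y_n)}+O(\delta)+o(1).
\]
At all times $v(t+\tau_j)-v(t+\tau_n)=O(\eta\delta)$. Choose $\delta$ small, then $\eta$ small, and apply Theorem~\ref{thR}, recalling that $\mu\to0$.
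\end{proof}

The map $G_F$ treats all pairs of cells alike. We can nevertheless address each pair separately if all the differences are distinct. Hoppensteadt and Izhikevich \cite{HI} used the same idea with frequency differences. Let $\mathcal P$ be the set of maps $G:V\to V$ of the form
\[
G(y)_j=\sum_{m\ne j}F_{jm}(y_m-y_j)
\]
with arbitrary smooth functions $F_{jm}$. It contains every affine map of $V$.

\begin{corollary}\label{cor_wire}
Let $T$ be a permutation of a finite set, and let $G_s\in\mathcal P$ for each element $s$. Let $K\subset V$ be compact and $b_1,\dots,b_L\in\Z$. Then, with parameters chosen as in Proposition~{\rm\ref{prop_synth}}, $\Sigma$ contains disjoint charts $(y,\zeta)$ indexed by $s$ with the following properties, to any prescribed accuracy. On $K\times\{|\zeta|\le1\}$ in chart $s$, the map $P$ takes values in chart $T(s)$ and is $C^1$-close to $(G_s(y),0)$. The cycle that starts at $(y,\zeta)$ follows $(b_1y,\dots,b_Ly)$.
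\end{corollary}

\begin{proof}
Choose offsets $o^s\in2\pi\Z^n$ whose entries are distinct powers of two times one large multiple of $2\pi$. The numbers $o^s_m-o^s_j$, $m\ne j$, are then far from zero and from each other. So we can define a single smooth $F$ near each of them separately, in such a way that $G_F(o^s+y)=o^{T(s)}+G_s(y)$ for $y$ near $K$. Apply Proposition~\ref{prop_synth} on $\bigcup_s(o^s+K)$. The offsets do not affect the programmes, because the $b_l$ are integers.
\end{proof}

We choose the $b_l$ by Kronecker's theorem, which gives the following statement.
\begin{itemize}
\item[(K)] Take finitely many points $y^s\in V$ such that $2\pi$ and all the $y^s_j-y^s_n$, $j<n$, are rationally independent. Assign any programme to each point. Then there are integers $b_1,\dots,b_L$ such that, for every $s$, the phase differences of $(b_1y^s,\dots,b_Ly^s)$ are arbitrarily close modulo $2\pi$ to those of the assigned programme.
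\end{itemize}

\subsection{Stable programmes: proof of Theorem~\ref{thB}(i)}

Let $s$ run over the positions in one period of each of the given sequences, and let $T$ send each position to the next. Choose points $y^s$ and integers $b_l$ as in (K). Apply Corollary~\ref{cor_wire} with the constant maps $G_s=y^{T(s)}$. Then $P$ maps the product of a small ball about $y^s$ and $\{|\zeta|\le1\}$ into the corresponding set for $T(s)$, and is a contraction there. This gives the stable periodic orbits. \endproof

\subsection{A hyperbolic attractor: proof of Theorem~\ref{thB}(ii)}

We build an expanding circle map from three maps in $\mathcal P$, and use the digits of the circle coordinate to select the programmes.

\emph{Step 1: coding the chain.} Number the programmes $1,\dots,|\mathcal S|$. The stationary law of an irreducible chain depends continuously on its transition probabilities. So we may assume that these are all positive multiples of $1/D$, for an integer $D\ge|\mathcal S|+2$.

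Choose maps $T_d:\mathcal S\to\mathcal S$, $0\le d<D$, such that applying $T_d$ with a uniformly random $d$ is one step of the chain. We can take $T_d$ to be the constant map with value $d$ for $1\le d\le|\mathcal S|$. Put
\[
\chi(d_1,\dots,d_N)=T_{d_N}\circ\dots\circ T_{d_1}(1).
\]
Drive the stationary chain by independent uniform digits $d_\nu$. Its state at time $\nu+N$ equals $\chi(d_{\nu+1},\dots,d_{\nu+N})$ whenever one of these digits lies in $\mathcal S$. Fix $N$ so large that $N_0(1-|\mathcal S|/D)^N$ is small compared with $\varepsilon$.

\emph{Step 2: three ellipses.} Let $\varpi=e^{2\pi i/3}$ and $w(y)=\frac23\sum_{j=1}^3\varpi^{-j}y_j$. For $j\le3$ we have $y_j-\frac13(y_1+y_2+y_3)=\re(\varpi^jw)$. For $s=0,1,2$ define real linear maps
\[
\iota_s:\C\to V,\qquad \iota_s(w)_j=\re(\gamma^s_jw).
\]
Here $\gamma^0_j=\varpi^j$ and $\gamma^1_j=\gamma_*\varpi^j$ for $j\le3$, while $\gamma_*>0$ and all the other $\gamma^s_j\in\C$ are free. For almost every choice of the free constants:
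\begin{itemize}
\item the numbers $\gamma^s_j-\gamma^s_n$ ($j<n$, $s=0,1,2$) are rationally independent;
\item every angle of every triangle with vertices among the $\gamma^2_j$ is $\pi$ times a Diophantine number.
\end{itemize}
For the first property, note that $\varpi-1$ and $\varpi^2-1$ are rationally independent. So each nontrivial rational relation is a nontrivial affine condition on the free constants. Fix such a choice.

Let $f_0(r)=-\frac12r+\frac2{27}r^3$. For $j\le3$ a direct calculation gives
\[
\sum_{m\le3}(y_m-y_j)=-3\re(\varpi^jw),\qquad \sum_{m\le3}(y_m-y_j)^3=-\tfrac{27}4|w|^2\re(\varpi^jw).
\]
Define $G_0,G_1\in\mathcal P$ by
\[
G_0(y)_j=\begin{cases}\gamma_*\sum_{m\le3}f_0(y_m-y_j),&j\le3,\\ \re(\gamma^1_jw(y)),&j>3,\end{cases}
\qquad G_1(y)=\iota_2\big(w(y)/\gamma_*\big).
\]
Then $G_0(\iota_0e^{it})=\iota_1e^{it}$ and $G_1(\iota_1e^{it})=\iota_2e^{it}$. For all $y$, with $w=w(y)$,
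\begin{equation}\label{retract}
G_1\circ G_0(y)=\iota_2\big(\tfrac12(3-|w|^2)\,w\big).
\end{equation}

\emph{Step 3: closing the loop.} We claim that for every smooth circle map $g$ there is $G_2\in\mathcal P$ with
\begin{equation}\label{close}
G_2(\iota_2e^{it})=\iota_0e^{ig(t)}.
\end{equation}
Fix $j$ and two other cells $m,m'$. On the ellipse $\iota_2e^{it}$, after a shift of $t$, the differences $y_m-y_j$ and $y_{m'}-y_j$ are nonzero multiples of $\cos t$ and $\cos(t-t_0)$, where $t_0/\pi$ is Diophantine. For integers $r\ge1$,
\[
\sin rt=\frac{\cos r(t-t_0)-\cos rt_0\,\cos rt}{\sin rt_0},
\]
and $1/|\sin rt_0|$ grows at most polynomially. So every smooth periodic function is the sum of a cosine series in $t$ and a cosine series in $t-t_0$, both with rapidly decreasing coefficients.

These are Chebyshev series in $\cos t$ and $\cos(t-t_0)$. They converge in $C^\infty[-1,1]$, because each derivative of the $r$th Chebyshev polynomial is bounded there by a power of $r$. Extending them smoothly to $\R$ gives functions $F_{jm}$ and $F_{jm'}$ that produce the $j$th component of (\ref{close}). This proves the claim.

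\emph{Step 4: the choice of $g$.} For each word $\mathbf d=(d_1,\dots,d_{N+2})$ let $J_{\mathbf d}\subset\R/\Z$ be the interval of points whose base $D$ expansion begins with $\mathbf d$. Choose distinct angles $t_{\mathbf d}$ in the same cyclic order as these intervals. By Step 2, for almost every such choice the points $\iota_se^{it_{\mathbf d}}$ satisfy the hypothesis of (K). Indeed, a nontrivial rational relation would say that a nonconstant trigonometric polynomial in the $t_{\mathbf d}$ vanishes.

Use (K) to assign the programme $\chi(d_{s+1},\dots,d_{s+N})$ to $\iota_se^{it_{\mathbf d}}$, with phase errors less than $\varepsilon/4$. This fixes the $b_l$. The same bound holds on open neighbourhoods $O_{s,\mathbf d}$ of these points.

Let $J'_{\mathbf d}$ be the closed interval obtained by removing a fraction $\varepsilon'<1/D$ from each end of $J_{\mathbf d}$, where $N_0\varepsilon'$ is small compared with $\varepsilon$. Choose a diffeomorphism $\varphi:\R/\Z\to\R/2\pi\Z$ that sends each $J'_{\mathbf d}$ so close to $t_{\mathbf d}$ that
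\begin{equation}\label{read}
\iota_se^{i\varphi(\vartheta)}\in O_{s,\mathbf d}\qquad\text{for }\vartheta\in J'_{\mathbf d},\ s=0,1,2 .
\end{equation}
Define $g$ by $g(\varphi(\vartheta))=\varphi(D^3\vartheta)$, and take $G_2$ from Step 3.

\emph{Step 5: the attractor.} Near the ellipse $\iota_0e^{it}$ use the coordinate $\vartheta=\varphi^{-1}(\arg w)$ and the normal coordinates $|w|-1$ and $y-\iota_0w\in\ker w$. By (\ref{retract}) and (\ref{close}), the map $G_2\circ G_1\circ G_0$ acts on the ellipse as $\vartheta\mapsto D^3\vartheta$, and its derivatives in the normal coordinates vanish there. On a thin tube, with the normal coordinates rescaled to unit size, it is therefore arbitrarily $C^1$-close to $(D^3\vartheta,0)$.

Fix such a tube and apply Corollary~\ref{cor_wire}, with $T(s)=s+1$ modulo $3$ and with sufficiently high accuracy. Lemma~\ref{lem_hyp}(b) applies to $P^3$ and gives the solenoid attractor.

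An orbit on it corresponds to a two-sided orbit $(\vartheta_\nu)$ of multiplication by $D^3$. Write $\vartheta_\nu=0.d_{3\nu+1}d_{3\nu+2}\dots$ in base $D$. By (\ref{read}) and compactness, if $\vartheta_\nu\in J'_{\mathbf d}$, then cycle $3\nu+s$ starts with $y\in O_{s,\mathbf d}$. It therefore follows the programme
\[
\chi(d_{3\nu+s+1},\dots,d_{3\nu+s+N}),\qquad s=0,1,2 .
\]
Suppose all the digits lie in $\mathcal S\subset\{1,\dots,D-2\}$. Then every $\vartheta_\nu$ lies in some $J'_{\mathbf d}$, and $\chi$ returns its last argument. So every sequence in $\mathcal S^{\Z}$ occurs.

Finally, fix a word in $\mathcal S$ and a starting position $s\in\{0,1,2\}$. Consider the points whose cycles, from cycle $s$ onwards, start in sets $O_{s',\mathbf d}$ that spell this word. They form an open set that meets the attractor, so its $\mathfrak m$-measure is positive. If the word has length at most $N_0$, this measure is at least its Markov probability minus $\varepsilon$. This follows from Step 1, the choice of $\varepsilon'$, and the last statement of Lemma~\ref{lem_hyp}(b). A generic orbit visits an open set with lower frequency at least its measure. Averaging over the three values of $s$ completes the proof. \endproof

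\subsection{Arbitrary dynamics: proof of Theorem~\ref{thB}(iii)}

By Corollary~\ref{cor_wire} with a cyclic $T$, it is enough to approximate $\Psi$ in $C^1$ by compositions of maps in $\mathcal P$. We split a flow into elementary maps, as in \cite{Tur}.

The maps $(\Psi(ty)-\Psi(0))/t$, $0\le t\le1$, form an isotopy of embeddings that starts at $D\Psi(0)$. So, up to composition with affine maps, $\Psi$ is the time one map of a time dependent vector field. We approximate this field by one that is piecewise constant in time and polynomial in $y$.

Powers of linear forms span the polynomials. Hence every polynomial field is a sum of fields $\ell(y)^re$, where $\ell$ is a linear form, $e\in V$ and $\ell(e)\neq0$. Euler's method, applied to these terms in turn, approximates the flow in $C^1$ by compositions of maps $y\mapsto y+\delta\,\ell(y)^re$. Each of these is linearly conjugate to a map that adds a multiple of $(y_2-y_1)^r$ to $y_1$. That map lies in $\mathcal P$, and so do the linear conjugacies. \endproof

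\section{Conclusion}\label{sec_concl}

For weak coupling of the form (\ref{kappa}) and long silent phases, the two problems left in \cite{AA} are linked. Removing the burst-synchrony constraint reveals $n-1$ variables that survive from one burst to the next, and these variables drive spontaneous changes of clustering. With the quintic normal form and strong non-isochronicity, all sequences of partitions occur on a horseshoe. With higher order frequency terms, no finite sequence of within-burst phase patterns is ruled out, even on attractors.

The mechanism differs from the exchange of stability in the fast subsystem studied in \cite{AA}. Here the coupling is too weak to hold a cluster together during a burst. The pattern is set by the onset lags, and perturbations are corrected from one burst to the next.

Several questions remain. We give no numerical bounds for the small parameters or for the degree of $\Omega$, and we make no claim at the parameter values simulated in \cite{AA}. Additive noise is not covered, and it would compete with the exponentially small amplitudes of the silent phase. We also do not know whether the quintic model itself has a strange attractor with changing clusters. The explicit map (\ref{burstmap}) gives a concrete way to study that question.

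\end{document}
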